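# Optimal number of shots for the feature representation of quantum kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum kernel method scales to large datasets when each data-embedded state is replaced by a classical feature vector, with the kernel recovered from inner products. Nakaji, Tezuka, and Yamamoto constructed such features for $M$ reduced density matrices of dimension $d$. For error $\epsilon$ and failure probability $\delta$, they use $O(d^4L/\epsilon^2)$ shots per data point, where $L=\log(M/\delta)$. Tomography lowers this cost to $O((d+L)/\epsilon^2)$, whereas the lower bound for estimating one kernel entry grows only as $\sqrt d$. We determine the optimal cost up to constant factors, for small $\epsilon$ and $M/\delta\ge\epsilon^{-2}$. The result covers the inner product kernel, the Gaussian kernel, and a general class of distance kernels. With collective measurements, the cost is $\Theta(d/\epsilon+L/\epsilon^2)$. With single-copy measurements having $\ell\le d$ outcomes, adaptive or not, it is

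$$
\Theta\left(\frac d\epsilon+\frac d\ell\left[\frac L{\epsilon^2}+\min\left\{\frac L{\epsilon^3},\frac d{\epsilon^2},\frac{d^2}{\epsilon}\right\}\right]\right).
$$

The upper bounds use $O(L/\epsilon^2)$ features, and the lower bounds hold for any number of features.

## I. Introduction

Quantum kernel methods compare data through the quantum states in which the data are embedded [1]. Kernels built from reduced density matrices (RDMs) were introduced to improve their generalization [2]. Training on $M$ points still involves an $M\times M$ Gram matrix. To avoid it, Nakaji, Tezuka, and Yamamoto [3] proposed the deterministic and random quantum features (DQF and RQF). Each RDM is measured separately and converted to a vector, and a linear model is trained on these vectors. Their main error bound, Theorem 3 of [3], gives numbers of shots and features that suffice to approximate every entry of the Gram matrix.

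This leaves two issues. The first is the dependence on the dimension $d$ of the RDM. The bound of [3] grows as $d^4$, tomography in operator norm costs order $d$ [4], and one kernel entry can be estimated from order $\sqrt d$ copies [5]. These results do not say whether features can be as cheap as individual entries. The second issue is the role of the measurement. DQF and RQF read one bit from each copy, and one would like to know what is gained by reading more outcomes, adapting the measurements, or measuring copies jointly.

This paper resolves both issues with matching upper and lower bounds. In particular, we find the following.

1. Features require $\Omega(d/\epsilon)$ copies under any measurement. They are therefore quadratically more expensive in $d$ than individual kernel entries.
2. In large dimension, $O(d/\epsilon)$ nonadaptive single-copy measurements suffice. This saves a factor $1/\epsilon$ over the tomographic bound.
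3. At intermediate accuracy, the single-copy cost grows as $\epsilon^{-3}$, and collective measurements are cheaper by a factor as large as $1/\epsilon$.

The main new argument is the single-copy lower bound, which must apply even when the measurements are too few to reconstruct the state.

Section II defines the problem and reviews earlier bounds. Section III gives the constructions and theorems, and Section IV discusses their scope. The proofs are in the appendices.

## II. Conventional quantum features

### A. Preliminary

Let $\rho_1,\dots,\rho_M$ be the RDMs of the data. They act on $\mathbb C^d$, where $d\ge2$ is the quantity $N_{\mathbf q}$ of [3]. Throughout,

$$
M\ge2,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad L=\log(M/\delta).
$$

We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt, and operator norms, and $|\cdot|$ for the Euclidean norm.

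**Definition 1.** A kernel $Q$ is *regular* if it is the inner product kernel $Q(\rho,\sigma)=\operatorname{Tr}\rho\sigma$, or a distance kernel

$$
Q(\rho,\sigma)=f(\|\rho-\sigma\|_2^2),
$$

where $f(0)=1$, $f$ is $\beta$-Lipschitz on $[0,\infty)$, and $w\mapsto f(|w|^2)$ is positive definite on $\mathbb R^{d^2}$. A regular kernel is *nondegenerate* if it is the inner product kernel, or if $f(s)-f(t)\ge\alpha(t-s)$ for $0\le s\le t\le2$, with $\alpha>0$.

The Gaussian kernel of [2] has both properties. So does every mixture $f(t)=\mathbf E\,e^{-\gamma t}$ with $\gamma\ge0$ and $0<\mathbf E\gamma<\infty$. The positive constants $c,C$, which may change from line to line, and all implied constants depend only on $\alpha$ and $\beta$.

**Definition 2.** A *feature scheme* with $n$ shots first draws a random seed independently of the data. For each $i$, it applies the same seed-dependent procedure, with fresh private randomness, to at most $n$ copies of $\rho_i$. The output is a vector $z_i\in\mathbb R^D$. The scheme is *accurate* if, for all states $\rho_1,\dots,\rho_M$,

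$$
\operatorname{Prob}\Big[\max_{i,j}\big|z_i^Tz_j-Q(\rho_i,\rho_j)\big|>\epsilon\Big]\le\delta. \tag{1}
$$

This is the guarantee studied in [3]. As there, the maximum includes $i=j$.

A *collective* scheme may perform any POVM on $\rho_i^{\otimes n}$. An *$\ell$-outcome* scheme measures one copy at a time, using POVMs with at most $\ell$ outcomes. Each POVM may depend on the earlier outcomes for that data point. DQF and RQF are nonadaptive two-outcome schemes.

### B. Issues of the known bounds

Theorem 3 of [3] uses $N_{\rm shot}=O(d^2L/\epsilon^2)$ shots for each of $d^2$ Pauli observables, and its $D$ is at least of order $d^2/\epsilon^2$. Reducing $D$ to $O(L/\epsilon^2)$ only takes a union bound for random Fourier features [6], and we claim no novelty for that step. Related features appear in [7], and shot counts for individual kernel entries are examined in [8].

The best general bound on $n$ that we know from earlier work comes from tomography. An estimate with operator-norm error $\epsilon$ can be obtained from $O((d+L)/\epsilon^2)$ single-copy measurements [4], and this is enough for (1). Collective tomography reaches mean squared Hilbert–Schmidt error $\epsilon$ with $O(d/\epsilon)$ copies [9], but that guarantee alone gives kernel error $O(\sqrt\epsilon)$.

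The unbiased estimators of [10–12] are closest to our collective construction. For general mixed states, their second-moment bound on the squared Hilbert–Schmidt error has an additional term of order $d^2\min\{d,\sqrt n\}/n^2$ [12, Theorem 1.9]. We need to remove this term and to obtain exponential tails.

On the other side, Anshu, Landau, and Liu [5] showed that estimating one overlap or squared distance from separately measured states takes $\Theta(\sqrt d/\epsilon+1/\epsilon^2)$ copies at constant confidence. Versions with local measurements are studied in [13,14]. Repeating their protocol and taking medians estimates every kernel entry, but does not produce a feature vector for each state.

### C. Remark on the distance convention

Reference [3] defines its distance as a Hilbert–Schmidt norm, but uses the squared norm in the proof of its Theorem 3. Definition 1 follows the proof. If $f$ is instead a Lipschitz function of the unsquared norm, Appendix C 1 still reduces $N_{\rm shot}$ to $O((d+L/d)/\epsilon^2)$. We make no optimality claim for that convention.

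## III. Shot-optimal feature representation

All our schemes first produce a *sketch*, meaning vectors $w_i\in\mathbb R^{d^2}$ with

$$
|w_i^Tw_j-\operatorname{Tr}\rho_i\rho_j|\le C\epsilon\qquad\text{for all }i,j. \tag{2}
$$

Appendix A converts a sketch into features for any regular kernel.

### A. Features from collective measurements

We apply the random purification channel [15], followed by Hayashi's measurement [16], as in [12]. We then rescale the estimate and lower its eigenvalues by $2\epsilon$, setting negative ones to zero. Such thresholding is familiar in matrix estimation [17]. Here it removes most of the quadratic noise while changing any overlap with a state by at most $2\epsilon$.

**Theorem 1.** *Every regular kernel has an accurate collective scheme with $D=O(L/\epsilon^2)$ and*

$$
n=O\left(\frac d\epsilon+\frac L{\epsilon^2}\right). \tag{3}
$$

Appendix B contains the proof.

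### B. Features from single-copy measurements

Set

$$
K=\min\left\{\frac L{\epsilon^3},\ \frac d{\epsilon^2},\ \frac{d^2}\epsilon\right\}.
$$

Each term corresponds to one construction. The last two are tomographic. The first measures all data points along the same Gaussian directions and uses centered, clipped outcome counts as the sketch. Gaussian POVMs were used by Sen [18] to detect Hilbert–Schmidt distance, and correlating the outcomes of shared random measurements is the principle behind [5,19].

**Theorem 2.** *For $2\le\ell\le d$, every regular kernel has an accurate nonadaptive $\ell$-outcome scheme with $D=O(L/\epsilon^2)$ and*

$$
n=O\left(\frac d\epsilon+\frac d\ell\left[\frac L{\epsilon^2}+K\right]\right). \tag{4}
$$

*If $d$ is a power of two, there is also an accurate scheme with $D=O(L/\epsilon^2)$ that only measures Pauli observables, each of them*

$$
N_{\rm shot}=O\left(\min\left\{\frac1{\epsilon^2},\frac d\epsilon\right\}+\frac L{d\epsilon^2}\right) \tag{5}
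$$

*times.*

Appendix C contains the proof.

### C. Lower bounds on the number of shots

**Theorem 3.** *There are $c,\epsilon_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $Q$ be a nondegenerate regular kernel, let $\epsilon\le\epsilon_0$, and suppose that $M/\delta\ge\epsilon^{-2}$. For any $D$, every accurate collective scheme satisfies*

$$
n\ge c\left(\frac d\epsilon+\frac L{\epsilon^2}\right).
$$

*For $2\le\ell\le d$, every accurate $\ell$-outcome scheme satisfies*

$$
n\ge c\left(\frac d\epsilon+\frac d\ell\left[\frac L{\epsilon^2}+K\right]\right).
$$

*The bound with $\ell=d$ also holds for adaptive single-copy schemes with no restriction on the outcomes.*

Appendix D contains the proof. The term $d/\epsilon$ arises because two runs on the same state must return nearly the same vector.

For the term $K$, we run the scheme on a random mixture of order $1/\epsilon$ pure states. Given the measurement record, we draw two independent samples of a random pure component. Accuracy forces their features to be correlated. Hence either the two pure states have an unusually large overlap, or they form a pair on which the scheme fails. Both are rare for independent states, so the record must carry substantial information.

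We bound this information from above by the method of Keskin, Luo, Majid, and Radzihovsky [20]. It combines a log-Sobolev inequality [21] with a Fisher information bound of Gill–Massar type [22]. See also [23] for low-rank tomography.

### D. Summary and discussion on the choice of measurement

For $L\le d$, and under the assumptions of Theorem 3, the optimal numbers of shots have the following orders.

| Accuracy | Collective | Unrestricted single-copy | Two-outcome |
|---|---|---|---|
| $\sqrt{L/d}\le\epsilon$ | $d/\epsilon$ | $d/\epsilon$ | $dL/\epsilon^3$ |
| $L/d\le\epsilon\le\sqrt{L/d}$ | $d/\epsilon$ | $L/\epsilon^3$ | $dL/\epsilon^3$ |
| $1/d\le\epsilon\le L/d$ | $L/\epsilon^2$ | $d/\epsilon^2$ | $d^2/\epsilon^2$ |
| $L/d^2\le\epsilon\le1/d$ | $L/\epsilon^2$ | $d^2/\epsilon$ | $d^3/\epsilon$ |
| $\epsilon\le L/d^2$ | $L/\epsilon^2$ | $L/\epsilon^2$ | $dL/\epsilon^2$ |

In the first row, the collective and unrestricted single-copy costs do not depend on the size of the dataset. At $\epsilon=L/d$, collective measurements save a factor of order $1/\epsilon$. For $\epsilon\le L/d$, Eq. (5) shows that the Pauli measurements of [3], with suitable postprocessing, are optimal among all two-outcome schemes. Adaptivity never saves more than a constant factor.

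## IV. Discussion

We have determined how the cost of guarantee (1) depends on $d$, $\epsilon$, $M$, $\delta$, and the number of outcomes. The condition $M/\delta\ge\epsilon^{-2}$ is used only for the lower bounds. It holds whenever the RQF dimension prescribed in [3] is smaller than $M$, which is the intended setting for those features.

The bounds are worst-case statements about access to copies. Structured data or coherent access to the encoding circuit may allow savings, and we have not optimized gate counts. Two cases that we leave open are the optimal cost for kernels with a cusp, such as $\exp(-\|\rho-\sigma\|_2)$, and the optimal cost with Pauli observables when $\epsilon>L/d$.

## Appendix A: From sketches to features

We use standard Hoeffding, Bernstein, net, and Gaussian matrix norm bounds [24]. A standard complex Gaussian $g$ has $\mathbf E|g|^2=1$.

In Appendices A–C, *with high probability* means that the failure probability can be made at most $(\delta/M)^p$, for any fixed $p$, by enlarging the constants. Since $\delta/M\le1/4$, any $O(M^2)$ such events can be made to hold together with probability at least $1-\delta$. It suffices to obtain error $C\epsilon$, because rescaling $\epsilon$ changes (3)–(5) only by constant factors.

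Suppose that (2) holds. For the inner product kernel, let $z_i=Gw_i/\sqrt D$, where $G$ is a shared $D\times d^2$ standard real Gaussian matrix. Since $|w_i|\le C$, Bernstein's inequality gives $|z_i^Tz_j-w_i^Tw_j|\le\epsilon$ with high probability for $D\ge CL/\epsilon^2$.

For a distance kernel, (2) and the Lipschitz condition give

$$
|f(|w_i-w_j|^2)-Q(\rho_i,\rho_j)|\le C\epsilon.
$$

By Bochner's theorem, $f(|w|^2)=\mathbf E\cos(\omega^Tw)$ for a random vector $\omega$. Draw shared independent copies of $\omega$ and set

$$
z_i=\sqrt{2/D}\,\big(\cos\omega_a^Tw_i,\ \sin\omega_a^Tw_i\big)_{a=1}^{D/2}.
$$

Then $z_i^Tz_j$ is an average of $D/2$ independent variables in $[-1,1]$ with mean $f(|w_i-w_j|^2)$. Hoeffding's inequality shows that $D=O(L/\epsilon^2)$ suffices.

We identify Hermitian matrices isometrically with $\mathbb R^{d^2}$. Estimates $\hat\rho_i=\rho_i+\Delta_i$ form a sketch provided that

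$$
\|\Delta_i\|_2^2\le C\epsilon,\qquad|\operatorname{Tr}\Delta_i\rho_j|\le C\epsilon\qquad\text{for all }i,j. \tag{A1}
$$

This follows by expanding $\operatorname{Tr}\hat\rho_i\hat\rho_j$ and applying Cauchy–Schwarz to $\operatorname{Tr}\Delta_i\Delta_j$.

## Appendix B: Proof of Theorem 1

We use two known facts.

- For each $d,n$, there is a channel that maps $\rho^{\otimes n}$, for every $\rho$, to $\mathbf E_\Psi|\Psi\rangle\langle\Psi|^{\otimes n}$. Here $\Psi\in\mathbb C^d\otimes\mathbb C^d$ is a uniformly random purification of $\rho$ ([15]; see [12, Theorem 1.1]).
- Hayashi's POVM, applied to $\Psi^{\otimes n}$, returns a unit vector $v$ whose density with respect to the uniform measure is proportional to $|\langle\Psi,v\rangle|^{2n}$ [16].

Apply the channel and then the POVM. Draw an independent Gamma variable $\Gamma$ with shape $n+d^2$ and scale $1$. Regard $W=\sqrt\Gamma\,v$ as a $d\times d$ matrix, and put

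$$
S=WW^\dagger/n,\qquad\hat\rho=(S-2\epsilon\mathbb 1)_+,
$$

where $(\cdot)_+$ is the positive part.

Condition on $\Psi$, viewed as a matrix with $\Psi\Psi^\dagger=\rho$. Polar coordinates show that $W$ has Lebesgue density proportional to $|\langle\Psi,W\rangle|^{2n}e^{-\|W\|_2^2}$. Thus, up to an overall phase,

$$
W=\sqrt\tau\,\Psi+G,
$$

where $\tau$ is Gamma with shape $n+1$ and $G$ is an independent standard complex Gaussian vector in $\Psi^\perp$.

We can write $G=G_0-\langle\Psi,G_0\rangle\Psi$ with $G_0$ a standard complex Gaussian matrix. Hence $\|G\|_\infty^2\le C(d+L)$ with high probability. For $n\ge C(d/\epsilon+L/\epsilon^2)$, we therefore have, with high probability,

$$
|\tau/n-1|\le\epsilon,\qquad\|G\|_\infty^2/n\le\epsilon. \tag{B1}
$$

Assume (B1). Then

$$
0\preceq S\preceq2(\tau/n)\rho+2GG^\dagger/n\preceq4\rho+2\epsilon\mathbb 1.
$$

Monotonicity of eigenvalues gives $\operatorname{Tr}\hat\rho\le4$, so $\Delta=\hat\rho-\rho$ has $\|\Delta\|_1\le5$. Write $\Delta=A+B$, where

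$$
A=\frac{\sqrt\tau}n(\Psi G^\dagger+G\Psi^\dagger),\qquad
B=\Big(\frac\tau n-1\Big)\rho+\frac{GG^\dagger}n+(\hat\rho-S).
$$

Since $\|\Psi\|_2=1$, we have $\|A\|_2^2\le8\epsilon$. Also $\|B\|_\infty\le4\epsilon$. Consequently,

$$
\|\Delta\|_2^2=\operatorname{Tr}A\Delta+\operatorname{Tr}B\Delta\le\|A\|_2\|\Delta\|_2+20\epsilon,
$$

which implies $\|\Delta\|_2^2\le48\epsilon$.

Now fix a state $\sigma$, and condition only on $\Psi$ and on a value $\tau\le2n$. The variable

$$
\operatorname{Tr}A\sigma=\frac{2\sqrt\tau}n\operatorname{Re}\operatorname{Tr}(G^\dagger\sigma\Psi)
$$

is a centered Gaussian with variance at most $4/n$. Its absolute value is at most $\epsilon$ with high probability. Together with (B1), this gives $|\operatorname{Tr}\Delta\sigma|\le5\epsilon$. Taking $\rho=\rho_i$ and $\sigma=\rho_j$ proves (A1). ∎

## Appendix C: Proof of Theorem 2

### 1. The tomographic constructions

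For an integer $m\ge C(d+L)$, we first construct a Hermitian estimator $S$ satisfying

$$
\operatorname{Prob}\big[|\operatorname{Tr}H(S-\rho)|>t\big]\le2e^{-cmt^2} \tag{C1}
$$

for every Hermitian $H$ with $\|H\|_2\le1$ and every $0<t\le1$.

*Pauli observables.* Measure each Pauli operator $P$ a total of $N_{\rm shot}=\lceil m/d\rceil$ times. Let $\hat a_P$ be the mean outcome and put $S=d^{-1}\sum_P\hat a_PP$. Since $\sum_P(\operatorname{Tr}HP)^2\le d$, Hoeffding's inequality gives (C1).

*General $\ell$.* Draw a Haar random basis. Measure the POVM consisting of its first $\ell-1$ projectors and their complement, and discard the complementary outcome. A shot is retained with probability $(\ell-1)/d$, and the retained unit vector $v$ has density $d\,v^\dagger\rho v$. By a Chernoff bound, $O(md/\ell)$ shots give at least $m$ such vectors with high probability.

Let $S$ be the average of $(d+1)vv^\dagger-\mathbb 1$ over the first $m$ vectors. This is the unbiased estimator of [4]. If $H_0$ is the traceless part of $H$, each centered summand in (C1) equals

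$$
(d+1)v^\dagger H_0v-\operatorname{Tr}H_0\rho.
$$

For a standard complex Gaussian vector $g$, the variable $g^\dagger H_0g$ is a weighted sum of independent centered exponentials. Its $p$-th moment norm is at most $Cp$. Conditioning on $g/|g|$ gives the same bound for $d\,v^\dagger H_0v$ with $v$ uniform. The density $d\,v^\dagger\rho v$ has second moment at most $2$, so Cauchy–Schwarz transfers this bound to the retained vectors. Bernstein's inequality now proves (C1).

We use (C1) in two ways.

(a) A net of $9^{2d}$ unit vectors in $\mathbb C^d$ gives $\|S-\rho\|_\infty\le\epsilon$ with high probability when $m\ge C(d+L)/\epsilon^2$. Let $\hat\rho$ be a state nearest to $S$ in operator norm. Then $\|\hat\rho-\rho\|_\infty\le2\epsilon$ and $\|\hat\rho-\rho\|_1\le2$, which imply (A1).

(b) A net of $5^{d^2}$ Hermitian matrices gives $\|S-\rho\|_2\le\eta$ with high probability when $m\ge C(d^2+L)/\eta^2$ and $\eta\le1$. Take $\eta=\sqrt\epsilon$, and also apply (C1) with $H=\rho_j$ and $t=\epsilon$. Then $\hat\rho=S$ satisfies (A1) when $m\ge C(d^2/\epsilon+L/\epsilon^2)$.

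These estimates prove (5). They also prove (4) whenever the minimum defining $K$ is attained by its second or third term. For the claim in Section II C, take $\eta=\epsilon$ in (b), so that all unsquared distances are correct within $2\epsilon$.

### 2. The construction from clipped counts

Put $b=\lceil CL/((\ell-1)\epsilon^2)\rceil$ and $k=b(\ell-1)$. If $k>d^2$, then $L/\epsilon^2\ge cd^2$, and construction (b) already uses $O(dL/(\ell\epsilon^3))$ shots. We may therefore assume $k\le d^2$.

The seed contains independent standard complex Gaussian vectors $g_1,\dots,g_k\in\mathbb C^d$, divided into $b$ blocks of size $\ell-1$. For a block $B$, let

$$
s_B=\Big\|\sum_{a\in B}g_ag_a^\dagger\Big\|_\infty.
$$

The operators $g_ag_a^\dagger/s_B$, $a\in B$, and their complement form an $\ell$-outcome POVM. For each data point, perform this POVM an independent Poisson number of times, with mean $s_B/\epsilon$.

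The $s_B$ are independent and satisfy $\operatorname{Prob}[s_B>C(d+t)]\le2e^{-t}$. Thus $\sum_Bs_B\le C(bd+L)\le Cbd$ with high probability. By a Poisson tail bound, the number of shots is, with high probability, at most

$$
\frac{Cbd}\epsilon=O\left(\frac d\epsilon+\frac{dL}{\ell\epsilon^3}\right). \tag{C2}
$$

We output zero if this budget would be exceeded. It remains to analyze the procedure without the cap.

Let $N_{ia}$ be the count of outcome $a$ for $\rho_i$. Given the seed, these counts are independent Poisson variables with means $g_a^\dagger\rho_ig_a/\epsilon$. Define $\xi_{ia}=\epsilon N_{ia}-1$. Over the seed and the measurements together, the vectors $(\xi_{ia})_{i=1}^M$ are independent and identically distributed in $a$. Gaussian and Poisson moments give

$$
\mathbf E\,\xi_{ia}\xi_{ja}=\operatorname{Tr}\rho_i\rho_j+\epsilon\,\mathbf 1_{\{i=j\}},\qquad\mathbf E\,\xi_{ia}^4\le C.
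$$

Let $\bar\xi_{ia}$ be $\xi_{ia}$ clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$, and set $w_i=(\bar\xi_{ia})_{a=1}^k/\sqrt k$, padded with zeros. Pointwise,

$$
|\bar\xi_{ia}\bar\xi_{ja}-\xi_{ia}\xi_{ja}|\le\epsilon(\xi_{ia}^4+\xi_{ja}^4).
$$

Hence $|\mathbf E\,w_i^Tw_j-\operatorname{Tr}\rho_i\rho_j|\le C\epsilon$. Each product $\bar\xi_{ia}\bar\xi_{ja}$ is bounded by $1/\epsilon$ in absolute value and has variance at most $C$. Bernstein's inequality gives

$$
\operatorname{Prob}\big[|w_i^Tw_j-\mathbf E\,w_i^Tw_j|>\epsilon\big]\le2e^{-ck\epsilon^2}.
$$

Since $k\ge CL/\epsilon^2$, this proves (2) with the budget (C2). Choosing the cheapest construction proves (4). ∎

## Appendix D: Proof of Theorem 3

We prove the three terms separately. Their maximum is at least a third of their sum.

### 1. Preliminary

A unit vector $\psi$ also denotes the state $\psi\psi^\dagger$. Definition 1 implies $|Q|\le1$ and

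$$
c\|\rho-\sigma\|_2^2\le Q(\rho,\rho)+Q(\sigma,\sigma)-2Q(\rho,\sigma)\le C\|\rho-\sigma\|_2^2. \tag{D1}
$$

Since $\|\rho-\psi\psi^\dagger\|_2^2=1+\operatorname{Tr}\rho^2-2\psi^\dagger\rho\psi$, it also implies

$$
Q(\rho,\psi)-Q(\rho,\phi)\ge c(\psi^\dagger\rho\psi-\phi^\dagger\rho\phi)
\quad\text{if }\psi^\dagger\rho\psi\ge\phi^\dagger\rho\phi. \tag{D2}
$$

For pure states, $Q(\psi,\phi)=h(|\psi^\dagger\phi|^2)$, where $h$ is increasing and $C$-Lipschitz.

For single-copy POVMs $\{E_a\}$, we use only that

$$
\sum_a\|E_a\|_\infty\le\ell. \tag{D3}
$$

Every POVM satisfies this with $\ell=d$, because $\|E_a\|_\infty\le\operatorname{Tr}E_a$. For continuous outcomes, sums below are replaced by integrals of densities.

Consider two states and the outputs of independent runs on them. Call this pair *bad* if any of its three inner products differs from the corresponding kernel value by more than $\epsilon$.

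**Lemma 1.** *Fix at most five probability laws on pairs of states. An accurate scheme has a value of the seed for which each law produces a bad pair with probability at most $p_0=30\delta/M$.*

*Proof.* Fill the dataset with $k=\lfloor M/2\rfloor$ independent pairs from the uniform mixture of the laws, adding one fixed state if $M$ is odd. Let $p$ be the probability of a bad pair given the seed. By (1), some seed has $(1-p)^k\ge1-\delta$. For that seed, $p\le2\delta/k\le6\delta/M$. Each law has weight at least $1/5$. ∎

In each subsection below, we specify the laws and fix such a seed. We also replace an output by zero whenever $|z|^2>2$, which creates no new bad pairs. All inner product errors are then at most $3$.

The assumption $M/\delta\ge\epsilon^{-2}$ gives $p_0\le30\epsilon^2$. Thus, under each specified law,

$$
\text{each of the three inner products has root mean square error at most }17\epsilon. \tag{D4}
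$$

By decreasing $\epsilon_0$, we may assume that $L$ exceeds any required constant and that $\log(1/p_0)\ge L/2$.

### 2. The term $d/\epsilon$

Let $\phi,\tilde\phi$ be independent uniform unit vectors in $\mathbb C^d$. Use the laws $(\phi,\phi)$ and $(\phi,\tilde\phi)$. Let $z$ be the output on $\phi$, and put $\bar z(\phi)=\mathbf E[z\mid\phi]$.

Variance is half the mean squared distance between independent copies. Thus (D1) and (D4) give

$$
\mathbf E|z-\bar z(\phi)|^2\le C\epsilon,\qquad\mathbf E|z-\mathbf Ez|^2\ge c-C\epsilon.
$$

For small $\epsilon_0$, it follows that $\mathbf E|\bar z(\phi)-\mathbf Ez|^2\ge c$.

Let $E(dz)$ be the overall POVM on $n$ copies. For a coordinate $z_a$, put $O_a=\int z_aE(dz)$ and $\Phi=\phi^{\otimes n}$. Then $\bar z_a=\Phi^\dagger O_a\Phi$, and the operator Jensen inequality gives $O_a^2\preceq\int z_a^2E(dz)$.

The derivative of $\Phi$ in a unit direction complex-orthogonal to $\phi$ has norm $\sqrt n$ and is orthogonal to $\Phi$. The remaining tangent direction, $i\phi$, leaves $\bar z_a$ unchanged. Therefore

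$$
|\nabla\bar z_a|^2\le4n\,|(O_a-\bar z_a)\Phi|^2\le4n\operatorname{Var}(z_a\mid\phi).
$$

The Poincaré inequality on the unit sphere of $\mathbb R^{2d}$ states that $\operatorname{Var}(\bar z_a)\le\mathbf E|\nabla\bar z_a|^2/(2d-1)$. Summing over $a$ gives $c\le Cn\epsilon/d$. Hence every accurate scheme has $n\ge cd/\epsilon$.

### 3. The terms $L/\epsilon^2$ and $dL/(\ell\epsilon^2)$

Let $\rho_0$ be maximally mixed on a subspace of dimension $k\ge2$, and let $u$ be a uniform unit vector in that subspace. Put

$$
\rho_u=(1-\theta)\rho_0+\theta uu^\dagger.
$$

Then $u^\dagger(\rho_u-\rho_0)u=\theta(1-1/k)$ and $\|\rho_u-uu^\dagger\|_2^2=(1-\theta)^2(1-1/k)$. We can therefore choose $\theta=C\epsilon\le1/2$ so that $Q(\rho_u,u)-Q(\rho_0,u)\ge3\epsilon$.

Use the laws $(\rho_0,u)$ and $(\rho_u,u)$. The event $|z_1^Tz_2-Q(\rho_0,u)|\le\epsilon$ has probability at least $1-p_0$ under the first law and at most $p_0$ under the second. Let $\mathcal P_0,\mathcal P_u$ be the laws of the measurement record on $\rho_0,\rho_u$. Data processing for relative entropy gives

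$$
\mathbf E_u\operatorname{KL}(\mathcal P_0\|\mathcal P_u)\ge(1-p_0)\log(1/p_0)-\log2\ge cL. \tag{D5}
$$

For a collective scheme, take $k=2$. Monotonicity of quantum relative entropy bounds the left side by $-\frac n2\log(1-\theta^2)\le n\theta^2$. This proves $n\ge cL/\epsilon^2$.

For a single-copy scheme, take $k=d$. Given a POVM, write $p_a=\operatorname{Tr}E_a/d$ and $q_a=\operatorname{Tr}E_a\rho_u\ge p_a/2$. Since $\operatorname{Var}(u^\dagger E_au)\le\operatorname{Tr}E_a^2/(d(d+1))$, Eq. (D3) gives

$$
\mathbf E_u\operatorname{KL}(p\|q)\le2\sum_a\frac{\mathbf E_u(p_a-q_a)^2}{p_a}\le\frac{2\theta^2\ell}{d+1}.
$$

Under $\mathcal P_0$, the measurement history is independent of $u$. The chain rule therefore bounds the left side of (D5) by $2n\theta^2\ell/d$, also for adaptive measurements. This proves $n\ge cdL/(\ell\epsilon^2)$.

### 4. The term $dK/\ell$

Let $r=\lfloor\kappa/\epsilon\rfloor$, where $\kappa\le1$ is a small constant. We take $\epsilon_0\le\kappa/2$, so that

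$$
r\ge2,\qquad r\ge\frac\kappa{2\epsilon},\qquad\epsilon\le\frac\kappa r.
$$

Until the last display of the proof, $c$ and $C$ do not depend on $\kappa$.

Let $X$ be a standard complex Gaussian $d\times r$ matrix, and let $u$ be an independent uniform unit vector in $\mathbb C^r$. Define

$$
\rho=\frac{XX^\dagger}{\|X\|_2^2},\qquad\psi=\frac{Xu}{|Xu|}.
$$

The marginal law of $\psi$ is uniform. Let $\psi_1,\psi_2$ be obtained from the same $X$ and independent copies $u_1,u_2$ of $u$. Let $\tilde\rho$ be an independent copy of $\rho$, and let $\phi,\tilde\phi$ be uniform and independent of everything else. We apply Lemma 1 to the five laws

$$
(\rho,\psi),\quad(\rho,\phi),\quad(\rho,\tilde\rho),\quad(\psi_1,\psi_2),\quad(\phi,\tilde\phi).
$$

Let $Y$ be the complete record of a run on $\rho$, including its private randomness, and let $\zeta$ be its output. Let $z$ be the output of a separate run on $\psi$. Put

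$$
\mu=\mathbf Ez,\qquad\mu_Y=\mathbf E[z\mid Y],\qquad V=\mathbf E|\mu_Y-\mu|^2.
$$

**Step 1: information in the record.** We show that the mutual information satisfies

$$
I(X;Y)\le\frac{n\ell}{dr-1}. \tag{D6}
$$

Condition on the private randomness, which is independent of $X$. For one POVM, the real gradient of $p_a=\operatorname{Tr}E_a\rho$ with respect to $X$ is $2(E_a-p_a\mathbb 1)X/\|X\|_2^2$. Hence

$$
\sum_a\frac{|\nabla p_a|^2}{p_a}\le\frac4{\|X\|_2^2}\sum_a\frac{\operatorname{Tr}E_a^2\rho}{p_a}\le\frac{4\ell}{\|X\|_2^2},
$$

where terms with $p_a=0$ are omitted.

Given $X$, the score $\nabla\log p_a$ of each shot has conditional mean zero given the earlier outcomes. The scores are thus orthogonal in expectation, and the likelihood of the whole record satisfies

$$
\sum_y\frac{|\nabla p(y\mid X)|^2}{p(y\mid X)}\le\frac{4n\ell}{\|X\|_2^2}.
$$

For real Gaussian coordinates of variance $1/2$, the log-Sobolev inequality [25] reads

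$$
\mathbf E[p\log p]-\mathbf Ep\log\mathbf Ep\le\tfrac14\mathbf E\big[|\nabla p|^2/p\big].
$$

It applies to $p=p(y\mid X)$, since $\sqrt p$ is bounded and locally Lipschitz away from the origin, with square-integrable gradient. Summing over $y$ and using $\mathbf E\|X\|_2^{-2}=1/(dr-1)$ proves (D6).

**Step 2: a lower bound on $V$.** Given $X$, the vector $\psi$ has the same law as $\rho^{1/2}\phi/|\rho^{1/2}\phi|$. In this coupling,

$$
\psi^\dagger\rho\psi=\frac{\phi^\dagger\rho^2\phi}{\phi^\dagger\rho\phi}\ge\phi^\dagger\rho\phi,
$$

so (D2) applies.

To compute $\mathbf E\psi^\dagger\rho\psi$, use unitary invariance to take $u$ to be the first basis vector. The state $\rho$ is a mixture of the normalized columns of $X$. These are independent and uniform, and are independent of the weights, which have mean $1/r$. Therefore

$$
\mathbf E\psi^\dagger\rho\psi-\mathbf E\phi^\dagger\rho\phi=\frac1r+\frac{r-1}{rd}-\frac1d\ge\frac1{2r}.
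$$

By (D2) and (D4),

$$
\mathbf E(\zeta-\mathbf E\zeta)^T(\mu_Y-\mu)=\mathbf E\zeta^Tz-(\mathbf E\zeta)^T\mu\ge\frac cr-C\epsilon.
$$

The Wishart moment identity $\mathbf E\operatorname{Tr}\rho^2=(d+r)/(dr+1)$ gives $\mathbf E\|\rho-\tilde\rho\|_2^2\le2/r$. By (D1) and (D4), we get $\mathbf E|\zeta-\mathbf E\zeta|^2\le C/r$. For sufficiently small $\kappa$, Cauchy–Schwarz now yields

$$
V\ge c/r. \tag{D7}
$$

**Step 3: two posterior samples.** Given $Y$, let $(X',u',\psi',z')$ be a conditionally independent copy of $(X,u,\psi,z)$. Let $P$ be the joint law of $(\psi,z)$ and $(\psi',z')$, and let $P_0$ be the product of its two marginals. Thus $P_0$ is the law of $(\phi,\tilde\phi)$ together with their outputs. Lemma 1 applies to $P_0$, but not to $P$. We have

$$
V=\mathbf E_Pz^Tz'-\mathbf E_{P_0}z^Tz'. \tag{D8}
$$

Set $J=\operatorname{KL}(P\|P_0)$. For any fixed orthonormal basis $e_1,\dots,e_r$, the vectors $Xe_j$ are independent. Therefore $\sum_jI(Xe_j;U)\le I(X;U)$ for any random variable $U$. Averaging over bases shows that

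$$
I(Xu;U)\le I(Xu;U\mid u)\le I(X;U)/r
$$

whenever $u$ is independent of $(X,U)$.

The vectors $u,u'$ are independent of each other and of $(X,X')$. Apply the last inequality to each in turn, and use data processing and (D6). This gives

$$
J\le I(Xu;X'u')\le\frac{I(X;X')}{r^2}\le\frac{I(X;Y)}{r^2}\le\frac{2n\ell}{dr^3}. \tag{D9}
$$

**Step 4: a second-moment bound under $P$.** Put $s=1/d+1/r$ and $h_0=h(0)$. We claim that

$$
\mathbf E_P(z^Tz'-h_0)^2\le Cs^2. \tag{D10}
$$

First consider $(\psi_1,\psi_2)$. Condition on $u_1,u_2$, and let $t=|u_1^\dagger u_2|^2$. Up to a phase, $Xu_1=x$ and $Xu_2=\sqrt t\,x+\sqrt{1-t}\,x'$, with $x,x'$ independent standard complex Gaussian vectors. The fourth absolute moment of their inner product is at most $C(t^2d^4+d^2)$. Both squared norms exceed $d/2$, except with probability at most $2e^{-cd}\le C/d^2$. Since $\mathbf Et^2=2/(r(r+1))$, we obtain

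$$
\mathbf E|\psi_1^\dagger\psi_2|^4\le Cs^2.
$$

Let $z_1,z_2$ be the outputs on $\psi_1,\psi_2$. The Lipschitz bound on $h$, Eq. (D4), and $\epsilon\le s$ give $\mathbf E(z_1^Tz_2-h_0)^2\le Cs^2$.

The same bound holds under $P_0$, because $\mathbf E|\phi^\dagger\tilde\phi|^4\le2/d^2$. Taking conditional expectations under $P_0$ yields

$$
\mathbf E(z^T\mu-h_0)^2\le Cs^2,\qquad\big||\mu|^2-h_0\big|\le Cs.
$$

Consequently, for any coupling of two copies $z,z'$ of the output on a uniform pure state, the variables $z^Tz'-h_0$ and $(z-\mu)^T(z'-\mu)$ differ by at most $Cs$ in root mean square.

Define $\Sigma_X=\mathbf E[(z-\mu)(z-\mu)^T\mid X]$. Given $(X,X')$, the outputs $z,z'$ are independent, with laws determined by $X$ and $X'$ respectively. Since $X$ and $X'$ have the same law, Cauchy–Schwarz gives

$$
\begin{aligned}
\mathbf E_P\big[(z-\mu)^T(z'-\mu)\big]^2
&=\mathbf E\operatorname{Tr}\Sigma_X\Sigma_{X'}\le\mathbf E\operatorname{Tr}\Sigma_X^2\\
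&=\mathbf E\big[(z_1-\mu)^T(z_2-\mu)\big]^2\le Cs^2.
\end{aligned}
$$

This proves (D10).

**Step 5: a lower bound on $J$.** Let $F=|\psi^\dagger\psi'|^2$, and let $p$ be the probability under $P$ that the pair is bad. If the pair is not bad, then $z^Tz'\le h(F)+\epsilon$. In every case, $z^Tz'\le h(F)+|z^Tz'-h_0|$, because $h(F)\ge h_0$. Combining these facts with (D8), (D10), and (D4) for $P_0$ gives

$$
V\le\mathbf E_Ph(F)-\mathbf E_{P_0}h(F)+C\epsilon+Cs\sqrt p. \tag{D11}
$$

We use the variational inequality for relative entropy: for bounded $\xi$ and $\lambda>0$,

$$
\lambda\,\mathbf E_P\xi\le J+\log\mathbf E_{P_0}e^{\lambda\xi}. \tag{D12}
$$

Under $P_0$, we have $\operatorname{Prob}[F>t]=(1-t)^{d-1}\le e^{-dt/2}$ for $0\le t\le1$. Thus $\xi=d\,(h(F)-\mathbf E_{P_0}h(F))$ is centered and subexponential, with $\log\mathbf E_{P_0}e^{\lambda\xi}\le C\lambda^2$ for $0<\lambda\le c$. Optimizing (D12) gives $\mathbf E_P\xi\le C(\sqrt J+J)$.

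For sufficiently small $\kappa$, Eqs. (D7) and (D11) therefore imply

$$
\frac cr\le\frac{\sqrt J+J}d+s\sqrt p.
$$

One of the two terms on the right is at least half the left side. If it is the first, then $J\ge c\min\{d/r,d^2/r^2\}$.

Otherwise, $p\ge c\min\{1,d^2/r^2\}$, and we apply (D12) to the indicator of a bad pair.

- If $r\le d$, take $\lambda=\log(1/p_0)$. Then $J\ge p\log(1/p_0)-\log2\ge cL$.
- If $r>d$, take $\lambda=1$. Then $J\ge p-2p_0\ge(cd^2-60\kappa^2)/r^2$, which is at least a constant times $d^2/r^2$ for small $\kappa$.

In all cases,

$$
J\ge c\min\{L,\ d/r,\ d^2/r^2\}.
$$

Fix $\kappa$ small enough for the preceding steps. Equation (D9) and $r\ge\kappa/(2\epsilon)$ give

$$
n\ge c\,\frac d\ell\min\{Lr^3,\ dr^2,\ d^2r\}\ge c\,\frac d\ell K.
$$

Together with Appendices D 2 and D 3, this proves Theorem 3. ∎
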